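\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{frontmatter}

\title{Firing statistics of an inhibitory neuron with delayed feedback:
Markov order versus hidden states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inter-spike intervals (ISIs) of a Poisson-driven neuron with delayed
inhibitory feedback are known not to form a Markov chain of any finite order.
This does not rule out a simple description, because a process with only two
hidden states can already have infinite Markov order.

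In this paper we allow the chain to use both the last $n$ ISIs and a hidden
variable with $K$ values. The neuron is reset by each firing and by each
impulse from a feedback line that holds one impulse at a time. It fires only at
input impulses, needs at least two of them, and without feedback has an ISI
density that is positive up to the delay. The input is a renewal stream whose
intervals have a bounded density and can exceed the delay. We prove that no
finite $n$ and $K$ reproduce the output. For a neuron with threshold $N_0$ and
gamma-distributed input intervals of shape $\beta\ge1$, the least relative
entropy per ISI between the output and such a chain is
$K^{-1}\min(K,n+1)^{-\beta N_0n}e^{O(n+1)}$, for all $n$ and $K$.
For Poisson input of intensity $\lambda$, delay $\Delta$ and $K\ge n+2$, it is
$K^{-1}e^{o(n)}(\lambda\Delta)^{N_0n}/(N_0n)!$ as $n\to\infty$.
With countably many hidden states an exact representation exists.
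\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{intro}

A recorded spike train shows when a neuron fired. It does not show which
impulses were travelling along the axons at that time, although those impulses
affect later firing. A statistical model of the inter-spike intervals (ISIs)
can make up for this in two ways. It can look back at several preceding ISIs,
or it can carry a hidden state from one ISI to the next. The first way may
require a long look back: for some electrosensory afferents, Ratnam and Nelson
\cite{RN} found that the Markov order, if finite, is at least seven.

Kravchuk and Vidybida \cite{KV} proved that delayed inhibitory feedback can
make the order infinite. Their theorem concerns the binding neuron with
threshold 2, under Poisson stimulation, with a delay shorter than the memory
of the neuron. Excitatory feedback is treated in \cite{VK,V15}. Vidybida
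\cite{V18} extended the inhibitory result to a class of neuronal models, again
for Poisson input, and named two further tasks: to estimate how well a Markov
process can approximate the output, and to treat renewal input. For renewal
input, Shchur and Vidybida \cite{SV} later found the distribution of a single
ISI.

These results leave the second way open. Infinite Markov order is common even
among processes with two hidden states. Could a finite label attached to each
spike, such as a mark on the spikes that entered the feedback line, restore
the Markov property at some finite order? If not, how much accuracy does a
given number of hidden states provide?

In this paper we answer both questions for a class of inhibitory neurons driven
by a renewal stream, specified by conditions (A1)--(A4) below.
Theorem~\ref{th1} shows that the output is not a Markov chain of any finite
order $n$ even after any finite number $K$ of hidden states is added. Its case
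$K=1$ with Poisson input gives the theorems of \cite{KV,V18}.
Theorem~\ref{th2} assumes in addition a firing threshold and a power law for
short input intervals. It determines the error of the best such chain for all
pairs $(n,K)$, up to a factor that is at most exponential in $n+1$, uniformly
in $K$.

We take from \cite{KV} the description of the line by a time to live, and the
observation that the ISI density jumps when the inhibitory impulse arrives.
That the number of hidden states bounds the rank of a matrix of past--future
probabilities goes back to Gilbert \cite{Gilbert}. Finesso, Grassi and Spreij
\cite{FGS} used such matrices to study approximation by hidden Markov models in
relative entropy. Our lower bounds measure how far the jump keeps these
matrices from low rank. The upper bounds come from two explicit models.

\section{The object under consideration}

\subsection{Neuron model}
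\label{sec:neuron}

Fix the feedback delay $\Delta>0$. The following conditions are assumed
throughout. They are close to those of \cite{V18,SV}, and they hold for the
Poisson-driven class of \cite{V18}.
\begin{itemize}
\item[(A1)] The excitatory input is a renewal stream. Its intervals have a
bounded density $\rho$, and $q=\int_\Delta^\infty\rho(t)\,\rmd t>0$.
\item[(A2)] The neuron is deterministic and its rules do not depend on time.
It has a resting state, which it enters at each firing and leaves only when an
input impulse arrives.
\item[(A3)] The neuron fires only at moments of input impulses. One impulse
does not fire a resting neuron.
\item[(A4)] Without feedback the neuron fires with probability one, and its
ISI density $p$ is positive on $(0,\Delta]$.
\end{itemize}
The density $p$ exists and is continuous, see Lemma~\ref{lem:F}.
For Theorem~\ref{th2} we need two more conditions.
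\begin{itemize}
\item[(B1)] There are a threshold $N_0\ge2$ and a time $\theta>0$ with the
following property. Starting from rest, the neuron is never fired by fewer
than $N_0$ impulses, and it fires at the $N_0$-th one if the first $N_0$
impulses span less than $\theta$.
\item[(B2)] For some $\beta\ge1$, the ratio $\rho(t)/t^{\beta-1}$ lies between
two positive constants on $(0,\Delta]$.
\end{itemize}
In that case we put $\gamma=\beta N_0$.

Poisson input satisfies (A1) and (B2) with $\beta=1$. Gamma-distributed input
intervals of shape $\beta\ge1$ satisfy them too. The binding neuron of
\cite{KV} keeps each input impulse for a time $\tau$; when it holds $N_0$
impulses, it fires and discards them. With the inputs just named it satisfies
all the conditions, for every $N_0\ge2$, $\tau$ and $\Delta$. So do the perfect
and the leaky integrate-and-fire neurons with equal input jumps, if they fire
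on exceeding a level that one jump does not exceed. In these examples the
positivity of $p$ follows from (\ref{Flow}) below, whose proof does not use it.

\subsection{Feedback line action}
\label{sec:line}

The line works as in \cite{KV}. A spike enters it only if it is empty, and we
then say that the line is \emph{loaded}. After time $\Delta$ the impulse leaves
the line and puts the neuron into its resting state.

Let $t_i$ be the $i$-th output ISI. When it begins, the line holds an impulse.
Let $s_i\in(0,\Delta]$ be the \emph{time to live} of that impulse, that is, the
time left until its arrival. Then
\begin{equation}
\label{phi}
s_{i+1}=\varphi(s_i,t_i),\qquad
\varphi(s,t)=\begin{cases}s-t,&t<s,\\ \Delta,&t\ge s.\end{cases}
\end{equation}
For $y=(y_1,\dots,y_n)$ we write $\varphi(s,y)$ for the result of $n$
successive updates, and $|y|=y_1+\dots+y_n$.

Each firing coincides with an input impulse, so both the neuron and the input
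start afresh at that moment. Given the whole past, $t_i$ therefore has a
density $F(\cdot\mid s_i)$ that depends on $s_i$ only. We also put
$F(\cdot\mid0)=p$. An ISI is at least as long as its first input interval,
hence
\begin{equation}
\label{regen}
\Prob(t_i\ge\Delta\mid\text{past})\ge q,
\qquad\text{and}\qquad t_i\ge\Delta\ \Rightarrow\ s_{i+1}=\Delta .
\end{equation}
This is Doeblin's condition for the Markov chain $(s_i)$. The chain has a
unique stationary law and approaches it in total variation from every initial
state. By the \emph{output stream} we mean $(t_i)$ in the stationary regime.

\section{Statement of the problem}
\label{sec:problem}

For a fixed $n\ge0$, let $Y_i=(t_{i-n},\dots,t_{i-1})$ be the window of $n$
ISIs that precede $t_i$. For $n=0$ the window is empty.

\begin{definition}
\label{def:model}
A sequence of positive random variables $(t_i)_{i>-n}$ is a Markov chain of
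order $n$ with $K$ hidden states, or an $(n,K)$-model, if there are random
variables $z_i$, $i\ge1$, with values in a $K$-point set, such that the law of
$(t_i,z_{i+1})$ given $(t_j)_{j<i}$ and $(z_j)_{j\le i}$ is a fixed probability
kernel of $(Y_i,z_i)$. The kernel and the law of $(Y_1,z_1)$ are arbitrary.
\end{definition}

The $(n,1)$-models are the Markov chains of order at most $n$. The
$(0,K)$-models are the hidden Markov models with $K$ states and arbitrary
emission laws. If labels from a $k$-point set can be attached to the ISIs so
that the labelled sequence is a Markov chain of order $n$, then the ISIs form
an $(n,k^n)$-model.

Let $P_L$ and $Q_L$ be the laws of $(t_1,\dots,t_L)$ for the output stream and
for a model $Q$. With $D$ denoting relative entropy, the least error per ISI is
\begin{equation}
\label{eps}
\eps(n,K)=\inf_{(n,K)\text{-models }Q}\ \liminf_{L\to\infty}
\frac1L\,D(P_L\,\|\,Q_L).
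\end{equation}
It is the expected log-likelihood per ISI that is lost by using the best model
in place of the true law. If the output were an $(n,K)$-model, then
$\eps(n,K)$ would vanish.

Let $G_n(x)$ be the probability that $n$ successive ISIs of the neuron
\emph{without} feedback have total duration less than $x$, with $G_0=1$. By
(A4), $G_n(x)>0$ for $x>0$. The letters $c$ and $C$ denote positive constants
that may depend on the neuron, the input and $\Delta$, but never on $n$ or $K$.
Their values may change from line to line.

\begin{theorem}
\label{th1}
Assume (A1)--(A4). The output stream is not a Markov chain of any finite order
with any finite number of hidden states. More precisely, for each
$\Delta'\in(0,\Delta)$ there is $c=c(\Delta')>0$ such that
\begin{equation}
\label{th1low}
\eps(n,K)\ge\frac{c\,G_n(\Delta')}{(n+2)\,K},\qquad n\ge0,\quad K\ge1 .
\end{equation}
In the other direction,
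\begin{equation}
\label{th1up}
\eps(n,K)\le\frac{C\,G_n(\Delta)}{K-n-1},\qquad n\ge0,\quad K\ge n+2 .
\end{equation}
\end{theorem}

\begin{theorem}
\label{th2}
Assume (A1)--(A4), (B1) and (B2), and let $\gamma=\beta N_0$. Then for all
$n\ge0$ and $K\ge1$
\begin{equation}
\label{law}
\frac{c^{\,n+1}}{K\,\min(K,n+1)^{\gamma n}}
\le\eps(n,K)\le
\frac{C^{\,n+1}}{K\,\min(K,n+1)^{\gamma n}} .
\end{equation}
\end{theorem}

\section{Main calculations}
\label{sec:main}

This section and the Appendices prove both theorems. The idea is as follows.
Once the last $n$ ISIs are fixed, an $(n,K)$-model predicts the next one by a
mixture of $K$ fixed distributions. The true prediction is $F(\cdot\mid s)$,
which jumps at $s$, and an earlier ISI can still change $s$. So the model errs
on windows that are compatible with many more than $K$ values of $s$. We find
two families of such windows, and then build models which show that they
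account for the error to the accuracy stated in (\ref{law}).

\subsection{Proof outline}
\label{sec:outline}

Let $U$ be an upper bound on $(0,\Delta]$ for the renewal density
$\sum_{j\ge1}\rho^{*j}$ of the input. One can take
$U=\|\rho\|_\infty(1+\mu)$, where $\mu<\infty$ is the mean number of input
impulses within time $\Delta$ after a given one. The first lemma collects what
we need to know about a single ISI.

\begin{lemma}
\label{lem:F}
(a) The density $p$ is continuous. The density $F(t\mid s)$ equals $p(t)$ for
$t<s$, is jointly continuous for $t>s$, and is at most $U$ for $t<\Delta$.

(b) If $0<s<s'\le\Delta$, then for almost all $t\in(0,\Delta)$
\begin{equation}
\label{jump}
\bigl|F(t\mid s')-F(t\mid s)-p(t)\mathbf 1_{(s,s')}(t)\bigr|\le U^2(s'-s).
\end{equation}

(c) For each interval $I=[u,v]\subset[0,\Delta]$ there is a probability law
$\Lambda_I$, measurable in $(u,v)$, such that
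\begin{equation}
\label{envelope}
D\bigl(F(\cdot\mid s)\,\|\,\Lambda_I\bigr)\le U|I|,\qquad s\in I .
\end{equation}

(d) Under (B1) and (B2),
\begin{equation}
\label{Flow}
F(t\mid s)\ge c\,(t-s)^{\gamma-1},\qquad 0\le s<t\le\Delta,
\end{equation}
and for all $n\ge1$ and $x>0$
\begin{equation}
\label{short}
\Prob(t_1+\dots+t_n\le x\mid s_1)\le\bigl(C\,(x/n)^\gamma\bigr)^n .
\end{equation}
The bound (\ref{short}) holds for $G_n(x)$ as well.
\end{lemma}
The proof is in \ref{app:F}.

For nonnegative integrable functions put $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.
By the Cauchy--Schwarz inequality, for every measurable set $A$,
\begin{equation}
\label{coarse}
\int_A(\sqrt f-\sqrt g)^2\ge
\Bigl(\sqrt{\textstyle\int_Af}-\sqrt{\textstyle\int_Ag}\Bigr)^2 .
\end{equation}
The second lemma says that densities with many separated jumps cannot all be
close to one space of low dimension.

\begin{lemma}
\label{lem:rank}
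For each $\eta\in(0,\Delta)$ there are an integer $m_0\ge2$ and a number
$d_0>0$ with the following property. Let $K\ge1$, $m=m_0K$, and consider a grid
\begin{equation}
\label{grid}
\sigma_l=\sigma_0-lh,\quad l=0,\dots,m,\qquad
\sigma_0\le\Delta,\quad\sigma_m\ge\eta,\quad mh\ge\eta .
\end{equation}
Let $F_l$ be any mixture of the densities $F(\cdot\mid s)$ with
$s\in(0,\Delta]$ and $|s-\sigma_l|\le h/4$. If nonnegative integrable functions
$R_0,\dots,R_m$ span a space of dimension at most $K$, then
\[
\sum_{l=0}^mH^2(F_l,R_l)\ge d_0 .
\]
\end{lemma}
The proof is in \ref{app:rank}. We then proceed in three steps.
\begin{itemize}
\item\emph{Step 1.} Reduce the lower bound to a block of $n+2$ ISIs and apply
Lemma~\ref{lem:rank} to it (Section~\ref{sec:block}).
\item\emph{Step 2.} Evaluate the resulting bound on windows shorter than the
delay and on almost periodic windows (Sections~\ref{sec:burst}
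and~\ref{sec:periodic}).
\item\emph{Step 3.} Construct models that keep track of the time to live, one
for $K\ge n+2$ and one for $K\le n+1$
(Sections~\ref{sec:track}--\ref{sec:few}).
\end{itemize}

\subsection{Reduction to a block of $n+2$ ISIs}
\label{sec:block}

Write a block of $n+2$ successive ISIs as $(x,y,t)$, where $y$ consists of the
middle $n$. Let $P^\Delta(x,y,t)$ be its density when it begins with time to
live $\Delta$. Let $W(y\mid s)$ be the density of $n$ ISIs that begin with time
to live $s$. For $x<\Delta$,
\begin{equation}
\label{PDelta}
P^\Delta(x,y,t)=p(x)\,W(y\mid\Delta-x)\,
F\bigl(t\mid\varphi(\Delta-x,y)\bigr).
\end{equation}
For $n=0$ we have $W=1$ and $\varphi(s,y)=s$, and integration over $y$ is
omitted.

Take $\eta$ and a grid as in Lemma~\ref{lem:rank}, and define
\begin{align*}
X_l(y)&=\{x\in(0,\Delta):\ |\varphi(\Delta-x,y)-\sigma_l|\le h/4\},\\
\pi_l(y)&=\int_{X_l(y)}p(x)\,W(y\mid\Delta-x)\,\rmd x .
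\end{align*}
For fixed $y$ the sets $X_0(y),\dots,X_m(y)$ are disjoint. We claim that
\begin{equation}
\label{master}
\eps(n,K)\ge\frac{q\,d_0}{n+2}\int\min_{0\le l\le m}\pi_l(y)\,\rmd y .
\end{equation}

Consider any $(n,K)$-model and condition on its first $i$ ISIs. The law of the
next block then has the form
\[
Q'(\rmd x,\rmd y,\rmd t)=\sum_{k=1}^KA_k(\rmd x,\rmd y)\,B_k(y,\rmd t).
\]
Here $A_k$ is the law of $(x,y)$ restricted to the event that the hidden state
at the beginning of $t$ is $k$, and $B_k$ comes from the kernel of the model.
Take the Lebesgue decompositions of $A_k$ and, measurably in $y$, of
$B_k(y,\cdot)$. A product that contains a singular part is singular. So the
absolutely continuous part of $Q'$ has a density
\begin{equation}
\label{lowrank}
R(x,y,t)=\sum_{k=1}^Ka_k(x,y)\,b_k(y,t),
\end{equation}
where $a_k$ and $b_k(y,\cdot)$ are nonnegative and integrable. By Jensen's
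inequality,
\begin{equation}
\label{DH}
D(P^\Delta\,\|\,Q')\ge-2\log\int\sqrt{P^\Delta R}
\ge2-2\int\sqrt{P^\Delta R}\ge H^2(P^\Delta,R).
\end{equation}

For $y$ with all $\pi_l(y)>0$, put
\[
F_l(t)=\frac1{\pi_l(y)}\int_{X_l(y)}P^\Delta(x,y,t)\,\rmd x,\qquad
R_l(t)=\frac1{\pi_l(y)}\int_{X_l(y)}R(x,y,t)\,\rmd x .
\]
By (\ref{PDelta}), the $F_l$ are mixtures of the kind required in
Lemma~\ref{lem:rank}. By (\ref{lowrank}), for almost all such $y$ the $R_l$ lie
in the span of the $K$ functions $b_k(y,\cdot)$. Inequality (\ref{coarse}) in
the variable $x$ and Lemma~\ref{lem:rank} give
\[
\iint\bigl(\sqrt{P^\Delta}-\sqrt R\bigr)^2\rmd x\,\rmd t
\ge\sum_l\pi_l(y)\,H^2(F_l,R_l)\ge d_0\min_l\pi_l(y).
\]
Integrating over $y$ and using (\ref{DH}), we get
\begin{equation}
\label{oneblock}
D(P^\Delta\,\|\,Q')\ge d_0\int\min_l\pi_l(y)\,\rmd y .
\end{equation}

Now cut $\lfloor(L-1)/(n+2)\rfloor$ consecutive blocks out of
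$t_2,\dots,t_L$. By the chain rule, $D(P_L\|Q_L)$ is at least the sum over the
blocks of the expected relative entropies conditional on the preceding ISIs. By
(\ref{regen}), the ISI just before a block is at least $\Delta$ with
probability at least $q$. On that event the true conditional law of the block
is $P^\Delta$, and (\ref{oneblock}) applies. Dividing by $L$ proves
(\ref{master}).

\subsection{Windows shorter than the delay}
\label{sec:burst}

Given $\Delta'<\Delta$, take $\eta=(\Delta-\Delta')/4$, $\sigma_0=2\eta$ and
$h=\eta/m$. This grid satisfies (\ref{grid}). Write
$p_\eta=\min_{[\eta,\Delta]}p>0$.

Let $|y|<\Delta'$ and $|s-\sigma_l|\le h/4$. Then $0<s<3\eta$, so
$x=\Delta-|y|-s$ belongs to $(\eta,\Delta)$. For this $x$ the impulse stays in
the line during both $x$ and $y$. Hence $\varphi(\Delta-x,y)=s$ and
$W(y\mid\Delta-x)=\prod_ip(y_i)$. These values of $x$ fill an interval of
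length $h/2$, and so
\[
\pi_l(y)\ge\frac{p_\eta\,\eta}{2m_0K}\prod_{i=1}^np(y_i),
\qquad|y|<\Delta',\quad l=0,\dots,m .
\]
The integral of the product over $\{|y|<\Delta'\}$ is $G_n(\Delta')$. Thus
(\ref{master}) gives (\ref{th1low}).

\subsection{Almost periodic windows}
\label{sec:periodic}

When $K$ is much smaller than $n$, the windows just used are too rare to give
the right bound. Assume (B1) and (B2). Take $\eta=\Delta/3$ and
\[
\sigma_0=\Delta,\qquad M=2m,\qquad h=\frac{\Delta}{M-1/2}.
\]
Since $m\ge2$, we have $\Delta/2<mh\le4\Delta/7$, and (\ref{grid}) holds.

Put $T_0=0$ and $T_i=y_1+\dots+y_i$. These are the firing moments of the
window, counted from the end of $x$. Consider the set
\[
\mathcal Y=\{y:\ |T_i-ih|<h/8,\ i=1,\dots,n\},
\]
whose volume is $(h/4)^n$. Fix $y\in\mathcal Y$ and $l\in\{0,\dots,m\}$. Choose
$j\in\{0,\dots,M-1\}$ with $j\equiv l-n\pmod M$, and let
\begin{equation}
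\label{xrange}
jh<x<jh+h/8 .
\end{equation}
Such $x$ is less than $\Delta$. We check that $x\in X_l(y)$.

Suppose the line is loaded at distance less than $h/8$ from $kh$, where $k>-M$
is an integer. The impulse then arrives within $h/8$ of $(k+M-\frac12)h$. This
is later than every $T_i$ with $i<k+M$. If $k+M\le n$, it is more than $h/4$
earlier than $T_{k+M}$, and the next loading takes place at $T_{k+M}$. The
first loading is at time $-x$, which corresponds to $k=-j$. So the loadings
correspond to $k=-j,\ -j+M,\ -j+2M,\dots$ The largest such $k$ not exceeding
$n$ is $n-l$, by the choice of $j$ and because $0\le l<M$. At time $T_n$ the
impulse in the line has therefore travelled for a time within $h/4$ of $lh$.
This means that $x\in X_l(y)$.

The same argument bounds the $n$ factors of $W(y\mid\Delta-x)$. Each is either
$p(y_i)$ with $y_i>3h/4$, or $F(y_i\mid s)$ with $y_i-s>h/4$, and always
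$y_i<5h/4<\Delta$. By (\ref{Flow}) each factor is at least $ch^{\gamma-1}$, and
the integral of $p$ over (\ref{xrange}) is at least $ch^\gamma$. Hence
\[
\int_{\mathcal Y}\min_l\pi_l(y)\,\rmd y
\ge ch^\gamma\,(ch^{\gamma-1})^n\,(h/4)^n .
\]
Since $h>\Delta/(2m_0K)$ and $n+2\le2^{n+1}$, formula (\ref{master}) gives
\begin{equation}
\label{lowper}
\eps(n,K)\ge c^{\,n+1}K^{-\gamma(n+1)},\qquad n\ge0,\quad K\ge1 .
\end{equation}

\subsection{Models that track the time to live}
\label{sec:track}

Both models for the upper bounds have the following structure. The next hidden
state $z_{i+1}$ is a function of $(Y_i,z_i,t_i)$. To each pair $(Y_i,z_i)$ is
assigned a closed interval $I_i\subset[0,\Delta]$, possibly a single point.
When the rule is fed with the true ISIs, $I_i$ always contains $s_i$. One
state, denoted by $*$, means that nothing is known, and its interval is
$[0,\Delta]$. We start from $z_1=*$ and any fixed $Y_1$. On pairs that the rule
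never reaches, the definitions are immaterial.

The model draws $t_i$ from the law $\Lambda_{I_i}$ of Lemma~\ref{lem:F}(c).
Convexity of relative entropy, the chain rule and (\ref{envelope}) give
\begin{equation}
\label{track0}
\begin{split}
D(P_L\|Q_L)&\le\Ex\,D\bigl(P_L(\cdot\mid s_1)\,\|\,Q_L\bigr)\\
&=\sum_{i=1}^L\Ex\,D\bigl(F(\cdot\mid s_i)\,\|\,\Lambda_{I_i}\bigr)
\le U\sum_{i=1}^L\Ex|I_i| .
\end{split}
\end{equation}
Here and below, expectations and probabilities refer to the true output. The
model that always stays in $*$ shows that $\eps(n,K)\le U\Delta$ for all $n$
and $K$.

We say that the rule \emph{fails} at step $i$ if $z_{i+1}=*$ although
$z_i\ne*$ or $t_i\ge\Delta$. Let $f_i$ be the probability of this event. By
(\ref{regen}),
\[
\Prob(z_{i+1}=*)\le f_i+(1-q)\,\Prob(z_i=*),
\]
so $\limsup\Prob(z_i=*)\le q^{-1}\limsup f_i$. With (\ref{track0}) this yields
\begin{equation}
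\label{track}
\eps(n,K)\le U\limsup_{i\to\infty}\Ex\bigl(|I_i|\,\mathbf 1_{z_i\ne*}\bigr)
+\frac{U\Delta}{q}\limsup_{i\to\infty}f_i .
\end{equation}

\subsection{A model for $K\ge n+2$}
\label{sec:many}

Call the number of ISIs completed since the last loading the \emph{age} of the
impulse. While the age is at most $n$, the age and the window determine the
time to live. At greater ages we store the time to live on a grid whose step
doubles at each firing.

Define $k\ge0$ by $2^k\le K-n-1<2^{k+1}$, and put $\delta_r=2^{r-k}\Delta$.
Apart from $*$, the states are as follows.
\begin{itemize}
\item There is one state for each age $j=0,\dots,n$. Its interval is the single
point $\Delta-(t_{i-j}+\dots+t_{i-1})$.
\item For each age $n+r$, $1\le r\le k$, there is one state for each
$u\in\{0,\delta_r,\dots,\Delta-\delta_r\}$. Its interval is
$[u,\min(u+2\delta_r,\Delta)]$.
\end{itemize}
The number of states is $1+(n+1)+(2^k-1)\le K$. If $I_i=[u,v]$, the state is
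updated in this way.
\begin{itemize}
\item If $t_i\ge v$, the new age is $0$.
\item If $u\le t_i<v$, the new state is $*$.
\item If $t_i<u$, the age increases by one. If it becomes $n+r$ with
$1\le r\le k$, we store $u-t_i$ rounded down to a multiple of $\delta_r$. If it
becomes $n+k+1$, the new state is $*$.
\end{itemize}
The inclusion $s_i\in I_i$ follows by induction from (\ref{phi}). Only the
rounding needs a check. Before rounding at age $n+r$, the time to live exceeds
$u-t_i$ by $0$ if $r=1$, and by at most $2\delta_{r-1}=\delta_r$ if $r>1$.
Rounding adds less than $\delta_r$ to this difference.

Age $j$ is reached only if the $j$ ISIs after a loading have total duration
less than $\Delta$. At any given step this has probability at most
$G_j(\Delta)$. Also, given the past, the event $u\le t_i<v$ has probability at
most $U|I_i|$, by Lemma~\ref{lem:F}(a). Therefore
\begin{align*}
\Ex\bigl(|I_i|\,\mathbf 1_{z_i\ne*}\bigr)
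&\le\sum_{r=1}^k2\delta_r\,G_{n+r}(\Delta),\\
f_i&\le U\sum_{r=1}^k2\delta_r\,G_{n+r}(\Delta)+G_{n+k+1}(\Delta).
\end{align*}
The ISIs without feedback are independent and $p\le U$ on $(0,\Delta)$, so
\[
G_{n+r}(\Delta)\le G_n(\Delta)\,G_r(\Delta)
\le G_n(\Delta)\,\frac{(U\Delta)^r}{r!}.
\]
Both right-hand sides above are thus at most
$C2^{-k}G_n(\Delta)\sum_{r\ge1}(2U\Delta)^r/r!$. Since $2^{-k}<2/(K-n-1)$,
formula (\ref{track}) gives (\ref{th1up}). Together with
Section~\ref{sec:burst}, this proves Theorem~\ref{th1}. \qed

\subsection{A model for $2\le K\le n+1$}
\label{sec:few}

Now there are too few states for the preceding construction. We use instead the
fact that a long window usually leaves only a few candidates for the time to
live. The set of candidates is
\[
S(y)=\{\varphi(s,y):\ 0<s\le\Delta\}.
\]
The states are $*$ and $1,\dots,K-1$. A state $z\ne*$ means that $s_i$ is the
$z$-th smallest element of $S(Y_i)$, and $I_i$ is that point.

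If $z_i\ne*$ or $t_i\ge\Delta$, then $s_{i+1}$ can be computed from
$(Y_i,z_i,t_i)$. In that case we store its position in $S(Y_{i+1})$, provided
this set contains it and has fewer than $K$ elements. In all other cases
$z_{i+1}=*$. These rules are given by finitely many linear inequalities, so
they are measurable. For $i\ge n$ the window $Y_{i+1}$ consists of true ISIs,
and $s_{i+1}\in S(Y_{i+1})$. A failure then requires $S(Y_{i+1})$ to have at
least $K$ elements.

We claim that
\begin{equation}
\label{crowded}
\#S(y)\ge K\quad\Longrightarrow\quad|y|\le4n\Delta/K .
\end{equation}
Again put $T_i=y_1+\dots+y_i$. The set $S(y)$ is the image of
$S(y_1,\dots,y_i)$ under a map, so the latter also has at least $K$ elements.
Suppose that $T_i\ge\Delta$. Whatever the initial $s$ was, the line has been
reloaded by time $T_i$. Every element of $S(y_1,\dots,y_i)$ therefore equals
$\Delta-(T_i-T_j)$ for some $j$ with $1\le j\le i$ and $T_i-T_j<\Delta$. There
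must be at least $K$ such $j$. Hence
\[
T_i\ge\Delta\quad\Longrightarrow\quad
i\ge K\ \text{ and }\ T_i-T_{i-(K-1)}<\Delta .
\]
Start from $i=n$ and decrease $i$ by $K-1$ as long as $T_i\ge\Delta$. This
takes at most $n/(K-1)$ steps, and each step decreases $T_i$ by less than
$\Delta$. Since $1\le K-1\le n$, we obtain
\[
|y|<\Delta\Bigl(1+\frac n{K-1}\Bigr)\le\frac{2n\Delta}{K-1}
\le\frac{4n\Delta}K,
\]
which is (\ref{crowded}).

Under (B1) and (B2), formulas (\ref{crowded}) and (\ref{short}) give
$f_i\le(CK^{-\gamma})^n$ for $i\ge n$. The first term of (\ref{track})
vanishes, so
\begin{equation}
\label{upfew}
\eps(n,K)\le C^{\,n+1}K^{-\gamma n},\qquad1\le K\le n+1 .
\end{equation}
The case $K=1$ is included because $\eps(n,1)\le U\Delta$.

\subsection{Proof of Theorem \ref{th2}}

Let $K\le n+1$. Then $1\le K\le e^n$, so any fixed power of $K$ can be absorbed
into $c^{\,n+1}$ or $C^{\,n+1}$. Thus (\ref{lowper}) and (\ref{upfew}) give
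(\ref{law}).

Let $K\ge n+2$. By (\ref{Flow}) with $s=0$, and by (\ref{short}),
\[
G_n(\Delta/2)\ge G_1\Bigl(\frac{\Delta}{2n+2}\Bigr)^n
\ge\frac{c^{\,n}}{(n+1)^{\gamma n}},\qquad
G_n(\Delta)\le\frac{C^{\,n}}{(n+1)^{\gamma n}} .
\]
Moreover, $K/(K-n-1)\le n+2\le2^{n+1}$. So (\ref{law}) follows from
Theorem~\ref{th1} with $\Delta'=\Delta/2$. \qed

\section{Particular cases}
\label{sec:cases}

In two regimes the bounds give more than the accuracy stated in (\ref{law}).
We describe them and then show that Theorem~\ref{th1} cannot be extended from
finitely many to countably many hidden states.

\subsection{Fixed order}

\begin{corollary}
\label{cor:fixed}
Assume (A1)--(A4). For each $n\ge0$ there is $c_n>0$ such that
\[
c_n/K\le\eps(n,K)\le C/K,\qquad K\ge1 .
\]
\end{corollary}
The lower bound is (\ref{th1low}). For the upper bound, note that
$\eps(n,K)\le\eps(0,K)$, and use (\ref{th1up}) for $K\ge2$ and
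$\eps(0,1)\le U\Delta$ for $K=1$. \qed

In particular, the number of states that a hidden Markov model needs to reach a
small error $\delta$ is of exact order $1/\delta$.

\subsection{Poisson stimulation}

\begin{corollary}
\label{cor:poisson}
Let the input be Poisson with intensity $\lambda$, and assume (A2)--(A4) and
(B1). Then, as $n\to\infty$ and uniformly in $K\ge n+2$,
\begin{equation}
\label{poisson}
\eps(n,K)=\frac1K\,\frac{(\lambda\Delta)^{N_0n}}{(N_0n)!}\,e^{o(n)} .
\end{equation}
\end{corollary}
Indeed, $n$ firings need at least $N_0n$ input impulses, so
$G_n(\Delta)\le(\lambda\Delta)^{N_0n}/(N_0n)!$. With (\ref{th1up}) and
$K/(K-n-1)\le n+2$ this gives the upper bound.

For the lower bound, fix $\Delta'<\Delta$ and condition on exactly $N_0n$ input
impulses in $(0,\Delta')$. They are distributed as independent uniform points.
With probability tending to one, all gaps between them are less than
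$\theta/N_0$. By (B1), the neuron without feedback then fires at every $N_0$-th
impulse. So for large $n$
\[
G_n(\Delta')\ge\frac12\,e^{-\lambda\Delta'}\,
\frac{(\lambda\Delta')^{N_0n}}{(N_0n)!}.
\]
It remains to use (\ref{th1low}), in which $\Delta'$ can be arbitrarily close
to $\Delta$. \qed

For the binding neuron of \cite{KV}, the main factor in (\ref{poisson}) is
$(\lambda\Delta)^{2n}/(K\,(2n)!)$. It does not depend on $\tau$, and it is the
same for a leaky integrate-and-fire neuron with threshold 2.

\subsection{Countably many hidden states}

\begin{proposition}
\label{prop:countable}
Assume (A1)--(A4). The output stream is a stationary hidden Markov model with
countably many states.
\end{proposition}
The proof applies the dyadic decomposition of Li and El Gamal \cite{LE} to the
\emph{cycles}, that is, the groups of ISIs between successive loadings. The
cycles are independent and identically distributed. By (\ref{regen}), the mean
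number of ISIs in a cycle is at most $1/q$.

On cycles of $\ell$ ISIs the law has density
$p(t_1)\cdots p(t_{\ell-1})F(t_\ell\mid\Delta-T)$, where
$T=t_1+\dots+t_{\ell-1}$, on the open set $\{T<\Delta<T+t_\ell\}$ of
$(0,\infty)^\ell$. By Lemma~\ref{lem:F}(a) it is continuous there. The region
strictly between zero and its graph is therefore open, and is a countable
disjoint union of half-open dyadic cubes. Projecting these cubes, we express
the law of a cycle as a countable mixture of uniform laws on cubes $B$ of
various dimensions, with weights $\omega_B$.

The coordinates of a uniform point of a cube are independent. Take as hidden
states the pairs $(B,j)$ with $1\le j\le\dim B$. In state $(B,j)$, emit an ISI
uniform on the $j$-th side of $B$. Then move to $(B,j+1)$ if $j<\dim B$, and
otherwise to $(B',1)$ with probability $\omega_{B'}$. Giving weight $\omega_B$
to each state $(B,j)$ defines an invariant measure of total mass at most $1/q$.
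Start from its normalization. The emitted sequence is stationary, and after the
end of its first cycle it is distributed as the ISI sequence of the neuron
started from $s=\Delta$. By the convergence noted after (\ref{regen}), it has
the law of the output stream. \qed

\section{Conclusions and discussion}
\label{sec:disc}

For the neurons considered here, the failure of the Markov property found in
\cite{KV} cannot be repaired by finitely many hidden states, and it persists
under renewal stimulation. This also addresses the two tasks from \cite{V18}
mentioned in the Introduction.

Theorem~\ref{th2} shows that the two kinds of memory are not interchangeable.
At a fixed order, additional hidden states reduce the error only as $1/K$.
With a fixed number of hidden states, the error cannot fall faster than
exponentially in the order, and the base of the exponential is of order
$K^{-\gamma}$. With $K=n+2$ the error falls as $n^{-\gamma n}e^{O(n)}$. The
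change of behavior near $K=n$ reflects the two families of windows in the
proof. For smaller $K$ the lower bound comes from almost periodic firing, with
a number of spikes per delay proportional to $K$. For larger $K$ it comes from
$n$ spikes within a single delay.

We have not determined the best constants $c$ and $C$ in (\ref{law}). For small
$K$ the upper bound there need not decrease with $n$. Condition (A4) excludes
an absolute refractory period, and the proofs use the complete reset of the
neuron and the fact that the line holds one impulse. Partial reset and lines
that carry several impulses are not covered.

\appendix

\section{Proof of Lemma \ref{lem:F}}
\label{app:F}

Count time from the beginning of an ISI, and let $0<w_1<w_2<\dots$ be the input
moments. For this input, let $\xi(s)$ be the first firing moment when the
inhibitory impulse arrives at time $s\in[0,\Delta]$. An input impulse exactly
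at $s$ is taken to act before the inhibition. For fixed $s$ this convention
concerns a null event. The law of $\xi(s)$ is $F(\cdot\mid s)$. By (A2) and
(A3),
\begin{equation}
\label{couple}
\xi(s)=\xi(s')\quad\text{if no input impulse falls in }(s,s'].
\end{equation}
For Borel sets $A,B\subset(0,\Delta]$ the renewal property gives
\begin{equation}
\label{moments}
\begin{split}
\Ex\,\#\{j:\ w_j\in A\}&\le U|A|,\\
\Ex\,\#\{j<k:\ w_j\in B,\ w_k\in A\}&\le U^2|A|\,|B| .
\end{split}
\end{equation}

(a) The variable $\xi(0)-w_1$ is independent of $w_1$. By (A3) it equals one of
the $w_j-w_1$, $j\ge2$, so it has a density $\nu$. Let $g\le U$ be the density
on $(0,\Delta]$ of the mean number of input impulses that come strictly before
$\xi(0)$. Decompose according to the last input impulse before $s$, if there is
one, and the first one after $s$. As in \cite[Eq.~(3)]{SV}, this gives
\begin{align*}
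F(t\mid s)&=p(t)\mathbf 1_{t<s}+\int_s^\infty\psi_s(w)\,\nu(t-w)\,\rmd w,\\
\psi_s(w)&=\rho(w)+\int_0^sg(w')\,\rho(w-w')\,\rmd w',
\end{align*}
where $\nu$ vanishes at negative arguments. The function $\psi_s(w)$ is bounded
by $\|\rho\|_\infty(1+U\Delta)$ and is Lipschitz in $s$, uniformly in $w$.
Translation is continuous in $L^1$, so the integral in the first line is
continuous in $t$, uniformly in $s$. It is also continuous in $s$, since $\nu$
is integrable. Hence it is jointly continuous. For $s=0$ it equals $p(t)$.
Finally, $\xi(s)$ is an input moment, so $F\le U$ on $(0,\Delta)$ by
(\ref{moments}).

(b) On $(0,s)$ both densities equal $p$. If $A\subset(s,s')$, then
$\Prob(\xi(s')\in A)=\int_Ap$. By (A3), the event $\xi(s)\in A$ requires an
input impulse in $(s,s')$ and a later one in $A$. By (\ref{moments}), its
probability is at most $U^2(s'-s)|A|$. If $A\subset(s',\Delta)$, then by
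(\ref{couple}) the events $\xi(s)\in A$ and $\xi(s')\in A$ can differ only when
there are input impulses both in $(s,s']$ and in $A$. This again has
probability at most $U^2(s'-s)|A|$. As $A$ is arbitrary, (\ref{jump}) follows.

(c) We normalize a measure that dominates all the laws in question, as in
Shtarkov's universal coding \cite{Shtarkov}. Put
\[
\widetilde\Lambda_I(A)=\Ex\Bigl[\mathbf 1_A(\xi(u))
+\sum_{j:\ u<w_j\le v}\mathbf 1_A(\xi(w_j))\Bigr].
\]
This is measurable in $(u,v)$. By (\ref{couple}), for every $s\in I$ the value
$\xi(s)$ is one of those listed in the brackets. Hence
$\Prob(\xi(s)\in A)\le\widetilde\Lambda_I(A)$ for all $A$. By (\ref{moments}),
the total mass $Z$ of $\widetilde\Lambda_I$ is at most $1+U|I|$. With
$\Lambda_I=\widetilde\Lambda_I/Z$, the density of the law of $\xi(s)$ with
respect to $\Lambda_I$ is at most $Z$. So the relative entropy is at most
$\log Z\le U|I|$.

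(d) By (B1), $\xi(s)=w_{N_0}$ on the event
$\{w_1>s,\ w_{N_0}-w_1<\theta\}$. Put $s_*=\max(s,t-\theta)$. By (B2),
\begin{align*}
F(t\mid s)&\ge\int_{s_*}^t\rho(w)\,\rho^{*(N_0-1)}(t-w)\,\rmd w\\
&\ge c\int_{s_*}^t(w-s_*)^{\beta-1}(t-w)^{\beta(N_0-1)-1}\rmd w
\ge c\,(t-s_*)^{\gamma-1}.
\end{align*}
Since $t-s_*\ge\min(1,\theta/\Delta)\,(t-s)$, we get (\ref{Flow}) for almost
all $t$, and then for all $t$ by continuity.

By (B2), for every $\kappa>0$,
\[
\Ex\,e^{-\kappa w_1}\le C\int_0^\infty e^{-\kappa w}w^{\beta-1}\rmd w
+e^{-\kappa\Delta}\le C\kappa^{-\beta}.
\]
By (B1), $\xi(s)\ge w_{N_0}$ always. So
$\Ex\,e^{-\kappa\xi(s)}\le C\kappa^{-\gamma}$ for all $s\in[0,\Delta]$.
Successive conditioning and Markov's inequality give
\[
\Prob(t_1+\dots+t_n\le x\mid s_1)\le e^{\kappa x}(C\kappa^{-\gamma})^n,
\]
and the same bound for $G_n(x)$. The choice $\kappa=n/x$ proves (\ref{short}).
\qed

\section{Proof of Lemma \ref{lem:rank}}
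\label{app:rank}

The jumps form a triangular pattern. The lemma is related to the result of
Pudl\'ak and Vav\v r\'\i n \cite{PV} that a fraction of order $1/K$ of the
entries of a large triangular matrix of ones must be changed to bring its rank
down to $K$. Here we take differences of rows, which makes the matrix almost
diagonal, and then use a standard trace argument from low-rank approximation.

Let $p_\eta=\min_{[\eta,\Delta]}p>0$, and choose an integer
$m_0\ge\max\{2,(8U^2\Delta/p_\eta)^2\}$. Note that $\eta\le mh\le\Delta$. The
intervals
\[
J_j=(\sigma_j+h/4,\ \sigma_{j-1}-h/4),\qquad j=1,\dots,m,
\]
are disjoint, have length $h/2$ and lie in $[\eta,\Delta]$. Define two
$(m+1)\times m$ matrices and a number $d$ by
\[
\hat F_{lj}=\int_{J_j}F_l,\qquad\hat R_{lj}=\int_{J_j}R_l,\qquad
d=\sum_{l,j}\Bigl(\sqrt{\hat R_{lj}}-\sqrt{\hat F_{lj}}\Bigr)^2 .
\]
By (\ref{coarse}), $d\le\sum_lH^2(F_l,R_l)$, so it suffices to bound $d$ from
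below. The rank of $\hat R$ is at most $K$, and $\hat F_{lj}\le Uh/2$.

For an $(m+1)\times m$ matrix $X$, let $\nabla X$ be the $m\times m$ matrix
with entries $X_{i-1,j}-X_{ij}$. The operation $\nabla$ does not increase the
rank. It at most doubles both the Frobenius norm $\|\cdot\|_2$ and the sum of
the absolute values of the entries. Let $\Pi$ be the orthogonal projection of
$\mathbb R^m$ onto the kernel of $\nabla\hat R$. Then
\[
\tr\Pi\ge m-K\ge m/2,\qquad\|\Pi\|_2\le\sqrt m,\qquad
\Pi_{ii}\ge0,\qquad|\Pi_{ij}|\le1 .
\]
We estimate $\tr\bigl((\nabla\hat F)\Pi\bigr)$ in two ways.

Suppose that $|s-\sigma_i|\le h/4$ and $|s'-\sigma_{i-1}|\le h/4$. Then
$s'-s\le3h/2$, and the interval $(s,s')$ contains $J_i$ and meets no other
$J_j$. Integrate (\ref{jump}) over $J_j$ and average over $s$ and $s'$ with the
mixing laws of $F_i$ and $F_{i-1}$. This gives
\[
(\nabla\hat F)_{ij}=\mathbf 1_{i=j}\int_{J_i}p+E_{ij},\qquad
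|E_{ij}|\le U^2h^2 .
\]
Thus $\|E\|_2\le mU^2h^2$, and
\begin{equation}
\label{trlow}
\begin{split}
\tr\bigl((\nabla\hat F)\Pi\bigr)
&\ge\frac{p_\eta h}2\cdot\frac m2-m^{3/2}U^2h^2\\
&\ge mh\Bigl(\frac{p_\eta}4-\frac{U^2\Delta}{\sqrt m}\Bigr)
\ge\frac{\eta\,p_\eta}8 .
\end{split}
\end{equation}

On the other hand, $\hat R-\hat F=E'+E''$, where
\[
E'_{lj}=2\sqrt{\hat F_{lj}}\Bigl(\sqrt{\hat R_{lj}}-\sqrt{\hat F_{lj}}\Bigr),
\qquad
E''_{lj}=\Bigl(\sqrt{\hat R_{lj}}-\sqrt{\hat F_{lj}}\Bigr)^2 .
\]
Here $\|E'\|_2^2\le2Uhd$ and $\sum_{l,j}|E''_{lj}|=d$. Since
$(\nabla\hat R)\Pi=0$,
\begin{equation}
\label{trup}
\begin{split}
\tr\bigl((\nabla\hat F)\Pi\bigr)
&=-\tr\bigl((\nabla E')\Pi\bigr)-\tr\bigl((\nabla E'')\Pi\bigr)\\
&\le2\sqrt{2Uhd}\,\sqrt m+2d\le2\sqrt{2U\Delta d}+2d .
\end{split}
\end{equation}
By (\ref{trlow}) and (\ref{trup}), $d\ge d_0$, where $d_0$ is the positive
solution of $2\sqrt{2U\Delta d_0}+2d_0=\eta p_\eta/8$. This number depends
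neither on $K$ nor on the grid. \qed

\begin{thebibliography}{11}

\bibitem{RN}
R.~Ratnam, M.~E.~Nelson,
Nonrenewal statistics of electrosensory afferent spike trains: implications for
the detection of weak sensory signals,
J. Neurosci. 20 (2000) 6672--6683.

\bibitem{KV}
K.~G.~Kravchuk, A.~K.~Vidybida,
Firing statistics of inhibitory neuron with delayed feedback.
II. Non-Markovian behavior,
arXiv:1210.3229 (2012).

\bibitem{VK}
A.~K.~Vidybida, K.~G.~Kravchuk,
Delayed feedback makes neuronal firing statistics non-Markovian,
Ukrainian Math. J. 64 (2012) 1587--1609.

\bibitem{V15}
A.~K.~Vidybida,
Activity of any neuron with delayed feedback stimulated with Poisson stream is
non-Markov,
arXiv:1503.03312 (2015).

\bibitem{V18}
A.~K.~Vidybida,
Fast Cl-type inhibitory neuron with delayed feedback has non-Markov output
statistics,
J. Phys. Stud. 22 (2018) 4801; arXiv:1508.04624.

\bibitem{SV}
O.~Shchur, A.~Vidybida,
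Distribution of interspike intervals of a neuron with inhibitory autapse
stimulated with a renewal process,
Fluct. Noise Lett. (2022); arXiv:2110.11161.

\bibitem{Gilbert}
E.~J.~Gilbert,
On the identifiability problem for functions of finite Markov chains,
Ann. Math. Statist. 30 (1959) 688--697.

\bibitem{FGS}
L.~Finesso, A.~Grassi, P.~Spreij,
Approximation of stationary processes by hidden Markov models,
arXiv:math/0606591 (2006).

\bibitem{LE}
C.~T.~Li, A.~El Gamal,
Distributed simulation of continuous random variables,
arXiv:1601.05875 (2016).

\bibitem{Shtarkov}
Yu.~M.~Shtarkov,
Universal sequential coding of single messages,
Probl. Inf. Transm. 23 (1987) 175--186.

\bibitem{PV}
P.~Pudl\'ak, Z.~Vav\v r\'\i n,
Computation of rigidity of order $n^2/r$ for one simple matrix,
Comment. Math. Univ. Carolin. 32 (1991) 213--218.

\end{thebibliography}

\end{document}
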